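# Multitask Online Learning: Let the Regret Set the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the regret bounds of Achddou, Cesa-Bianchi and Laforgue for multitask online learning on an arbitrary communication graph. In their algorithm, each agent adapts to the unknown variance of the nearby tasks by running Hedge over a grid of FTRL learners. We keep the messages, the weights and the regularizer, and let a single FTRL learner optimize its learning rate together with its prediction, as in the conic Blackwell algorithm. All three bounds of their main theorem then follow from one quadratic potential, with constant $\sqrt6$ and no logarithmic factors. We also prove the bounds for the original Hedge tuning under two small amendments, and show that neither can be dropped.

## 1 INTRODUCTION

Agents that face related prediction problems can gain from pooling their observations, even if each can talk only to a few others. How much they gain depends on how close their problems are, which is not known in advance. In online convex optimization, coping with this unknown accounts for most of the analysis.

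Without communication, $N$ agents suffer total regret $O(\sqrt{NT})$ over $T$ rounds. On a clique, Cesa-Bianchi et al. (2022) reduce this to $\widetilde O\big(\sqrt{1+\sigma^2(N-1)}\sqrt T\big)$, where $\sigma^2$ is the variance of the tasks. Achddou et al. (2024) extend the result to any graph with the meta-algorithm MT-CO₂OL, in which each agent runs a clique learner, MT-FTRL, on behalf of its neighborhood. Their main result (Theorem 3 there) consists of three bounds: one for arbitrary weights, one for uniform weights, and one in terms of the domination number. Its proof combines regret bounds for Hedge and for FTRL with time-varying rates, a rounding of the variance to a grid, and a separate case for large variances. The argument is then repeated for the third bound.

In this work we obtain the three bounds without any of these steps. Each agent predicts with the comparator against which its past regret, suitably normalized, is largest. This is still FTRL with the same regularizer, and only the way the learning rate is set changes. The whole proof (Lemma 1 and Theorem 2) uses first-order optimality and the Cauchy–Schwarz inequality, and invokes no regret bound. It also removes the logarithmic factors and covers stochastic activations with no retuning.

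Some change to the learner is unavoidable: with the tuning exactly as printed, the theorem fails (Proposition 6). Two small amendments, both implicit in the original proof, repair it. To cover that algorithm too, we prove the three bounds for the amended Hedge tuning (Theorem 3). That proof condenses the original route, and Theorem 2 does not depend on it.

### 1.1 Related works

Our argument joins two lines of research.

**Multitask.** The regularizer goes back to the multitask Perceptron of Cavallanti et al. (2010). Its link to the task variance and its tuning by Hedge are due to Cesa-Bianchi et al. (2022). The reduction from a graph to its neighborhoods, which we reprove in one line, and the weights in Theorem 2 are those of Achddou et al. (2024). Coin betting is another way to adapt to the variance; see Denevi et al. (2020) and Achddou et al. (2024, Appendix C). It also combines two regret bounds, and it costs a factor logarithmic in $T$.

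**Conic lifting.** Minimizing regret through a cone over the decision set comes from the approachability theory of Blackwell (1956), and was developed by Gordon (2006) and Abernethy et al. (2011). Our update is the conic Blackwell algorithm of Grand-Clément and Kroer (2021) with a different scaling. The potential argument in Lemma 1 is the known analysis of that algorithm, in the form given by Kwon (2026) and Grand-Clément et al. (2026, Section 5). Yang et al. (2026) use the same lifting to replace a grid of learning rates when adapting to curvature. Our contribution is the observation that, with the right scaling (Remark 2), this argument alone adapts to the task variance.

## 2 PROBLEM SETTING

This section fixes notation and describes the algorithm of Achddou et al. (2024).

**Setting.** The agents are the vertices of an undirected graph $G=([N],E)$. Let $\mathcal N_j$ consist of $j$ and its neighbors, let $N_j=|\mathcal N_j|$, and let $N_{\min}$ and $N_{\max}$ be the extreme values of $N_j$. The domination number $\gamma(G)$ is the least size of a set that meets every $\mathcal N_j$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, and $\mathcal U_n$ for the set of $n\times d$ matrices $X$ whose rows satisfy $|X_i|\le1$.

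In round $t$, an adversary activates an agent $i_t$. This agent queries its neighbors, predicts $x_t$ in the unit ball, and pays $\ell_t(x_t)$ for a convex loss $\ell_t$. It then sees $g_t\in\partial\ell_t(x_t)$, with $|g_t|\le1$, and sends messages to its neighbors. Let $T_i$ be the number of activations of $i$ up to time $T$. The regret against $U\in\mathcal U_N$ is
$$R_T(U)=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(U_{i_t})\big).$$

For a matrix $X$ with $n$ rows and mean row $\bar X$, put
$$\sigma^2(X)=\frac1{n-1}\sum_i|X_i-\bar X|^2,\qquad \kappa(X)=\sqrt{1+\sigma^2(X)(n-1)},$$
with $\sigma^2(X)=0$ if $n=1$. Let $\sigma_j^2$ and $\kappa_j$ be these quantities for the submatrix $U^{(j)}=(U_i)_{i\in\mathcal N_j}$. Let $\sigma^2_{\max}$ and $\bar\sigma^2$ be the maximum and the mean of the $\sigma_j^2$. Finally, let $\Delta=\max_{(i,j)\in E}|U_i-U_j|$, with $\Delta=0$ if $E$ is empty.

**Preliminaries.** A *clique learner* for $n$ tasks acts as follows at its $t$-th step. It holds a matrix $Y_t\in\mathcal U_n$, is asked for a row $y_t=[Y_t]_{i_t}$, and receives a vector $h_t$. Its regret after $t$ steps is the affine function
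$$\rho_t(X)=\sum_{s\le t}\langle h_s,\,y_s-X_{i_s}\rangle .$$

MT-CO₂OL uses weights $w_{ij}\ge0$ with $\sum_{j\in\mathcal N_i}w_{ij}=1$ and $w_{ij}=0$ for $j\notin\mathcal N_i$. Each agent $j$ runs a clique learner for the tasks in $\mathcal N_j$. The active agent fetches its row $y_t^{(j)}$ from every $j\in\mathcal N_{i_t}$, predicts $x_t=\sum_jw_{i_tj}\,y_t^{(j)}$, and returns the vector $w_{i_tj}\,g_t$ to $j$. We write $W_j=\max_iw_{ij}$. Learners with $W_j=0$ play no role.

The regularizer is given by the Euclidean norm
$$\|X\|^2=\frac1n\sum_i|X_i|^2+\sum_i|X_i-\bar X|^2,$$
which is $\|X\|_A^2/n$ in the notation of Achddou et al. We need two of its properties:
$$\|X\|\le\kappa(X)\ \text{ for }X\in\mathcal U_n,\qquad |X_i|\le\sqrt2\,\|X\|\ \text{ for all }X\text{ and }i. \tag{1}$$
The first is immediate. The second follows from $|X_i|^2\le2|\bar X|^2+2|X_i-\bar X|^2$ and $|\bar X|^2\le\frac1n\sum_k|X_k|^2$.

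FTRL with rate $\eta$ minimizes
$$\eta\sum_{s<t}\langle h_s,X_{i_s}\rangle+\tfrac12\|X\|^2\qquad\text{over }X\in\mathcal U_n. \tag{2}$$
The original learner, which we call *Hedge-tuned MT-FTRL*, has one expert for each $\xi\in\{1/n,2/n,\dots,1\}$. Expert $\xi$ solves (2) with $\eta=\sqrt{1+\xi(n-1)}/(W\sqrt t)$ under the extra constraint $\sigma^2(X)\le\xi$. The matrix $Y_t$ is the average of the experts' solutions $X_t^\xi$, with weights proportional to
$$\exp\Big(-\frac{\sqrt{\ln n}}{W\sqrt t}\sum_{s<t}\langle h_s,[X_s^\xi]_{i_s}\rangle\Big).$$
Agent $j$ takes $n=N_j$ and $W=W_j$, and $t$ counts its own steps.

**Remark 1 (Two amendments).** The original proof compares the expert $\xi=1$ with matrices of variance above $1$. For the third bound, it also counts only the rounds in which a learner has positive weight. These steps presuppose the following changes.

- **(A1)** The expert $\xi=1$ has no variance constraint.
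- **(A2)** Agent $j$ skips the rounds with $w_{i_tj}=0$, so that they do not advance its step count.

Both concern the Hedge tuning only.

## 3 ALGORITHM AND ANALYSIS

We first analyze the new tuning on a clique, and then deduce the bounds for adversarial and stochastic activations.

> **Algorithm 1: Self-tuned MT-FTRL.** At step $t$, choose
> $$(\lambda_t,Y_t)\in\operatorname*{argmax}_{\lambda\ge0,\ X\in\mathcal U_n}\ 2\lambda\,\rho_{t-1}(X)-\lambda^2\big(1+\|X\|^2\big).$$

A maximizer exists because $\mathcal U_n$ is compact and the objective is negative for large $\lambda$. Ties are broken arbitrarily. When $\lambda_t>0$, the matrix $Y_t$ is exactly the FTRL solution (2) with rate $1/\lambda_t$. It also maximizes the normalized regret $\rho_{t-1}(X)/\sqrt{1+\|X\|^2}$. In the variables used below, the update is a single projection onto a convex cone.

**Lemma 1.** *For all $\tau$ and all $X\in\mathcal U_n$, Algorithm 1 satisfies*
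$$\rho_\tau(X)\le\kappa(X)\sqrt{6\sum_{t\le\tau}|h_t|^2}.$$

*Proof.* For $z=(\lambda,Z)\in\mathbb R\times\mathbb R^{n\times d}$, put $\|z\|^2=\lambda^2+\|Z\|^2$ and
$$r_t(z)=\langle h_t,\,\lambda y_t-Z_{i_t}\rangle,\qquad F_t(z)=2\sum_{s\le t}r_s(z)-\|z\|^2 .$$
The objective of Algorithm 1 is $F_{t-1}(\lambda,\lambda X)$. Hence $z_t=(\lambda_t,\lambda_tY_t)$ maximizes $F_{t-1}$ on the convex cone $K=\{(\lambda,Z):|Z_i|\le\lambda\text{ for all }i\}$.

The linear form $r_t$ vanishes at $z_t$. By (1), every $z$ satisfies
$$|r_t(z)|\le|h_t|\big(|\lambda|+\sqrt2\,\|Z\|\big)\le\sqrt3\,|h_t|\,\|z\| .$$
For $z\in K$, expanding the quadratic $F_{t-1}$ at $z_t$ and using first-order optimality gives $F_{t-1}(z)\le F_{t-1}(z_t)-\|z-z_t\|^2$. Adding $2r_t(z)=2r_t(z-z_t)$, we get
$$F_t(z)\le F_{t-1}(z_t)-\|z-z_t\|^2+2\sqrt3\,|h_t|\,\|z-z_t\|\le\max_KF_{t-1}+3|h_t|^2 .$$
Since $\max_KF_0=0$, it follows that for all $\lambda\ge0$,
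$$2\lambda\,\rho_\tau(X)-\lambda^2\big(1+\|X\|^2\big)\le3\sum_{t\le\tau}|h_t|^2 .$$
By (1), $1+\|X\|^2\le2\kappa(X)^2$. If $\rho_\tau(X)>0$, the choice $\lambda=\rho_\tau(X)/(2\kappa(X)^2)$ gives the claim. Otherwise there is nothing to prove. ∎

**Remark 2 (The scaling).** The conic Blackwell algorithm normally uses the squared norm $R^2\lambda^2+\|Z\|^2$, where $R$ is the radius of the decision set. Here $R$ is of order $\sqrt n$, so the resulting bound is $O(\sqrt{n\tau})$, no better than without communication. However, each loss involves a single row, and is therefore at most $|h_t|$ on all of $\mathcal U_n$. This lets us replace $R$ by $1$, after which the norm of the comparator governs the bound.

### 3.1 Adversarial Activations

We can now prove the three bounds of Achddou et al. (2024, Theorem 3), with an absolute constant in place of $\widetilde O$.

**Theorem 2.** *Run MT-CO₂OL on any graph $G$ with Algorithm 1 as the clique learner, and let $C=\sqrt6$. The following hold for all $T$, all activations and losses, and all $U\in\mathcal U_N$.*

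*(i) For any weights,*
$$R_T(U)\le C\sum_{j=1}^N\max_{i\in\mathcal N_j}w_{ij}\,\sqrt{1+\sigma_j^2(N_j-1)}\,\sqrt{\sum_{i\in\mathcal N_j}T_i}\,.$$

*(ii) For the weights $w_{ij}=\mathbb I\{j\in\mathcal N_i\}/N_i$,*
$$R_T(U)\le C\min\left\{\frac{\sqrt{NN_{\max}}}{N_{\min}}\sqrt{1+\sigma^2_{\max}(N_{\max}-1)},\ \frac N{N_{\min}}\sqrt{1+\bar\sigma^2(N_{\max}-1)}\right\}\sqrt T .$$

*(iii) For some weights that depend only on $G$,*
$$R_T(U)\le C\sqrt{1+\Delta^2(N_{\max}-1)}\,\sqrt{\gamma(G)\,T}.$$

*Proof.* Since $\ell_t$ is convex and the weights of $i_t$ sum to one,
$$\ell_t(x_t)-\ell_t(U_{i_t})\le\sum_{j\in\mathcal N_{i_t}}\big\langle w_{i_tj}\,g_t,\ y_t^{(j)}-U_{i_t}\big\rangle. \tag{3}$$
Summed over $t$, the terms with index $j$ form the regret of the learner at $j$ against $U^{(j)}$. Lemma 1 therefore gives
$$R_T(U)\le\sqrt6\sum_j\kappa_j\sqrt{\sum_{i\in\mathcal N_j}w_{ij}^2T_i}. \tag{4}$$
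Let $\tau_j\le\sum_{i\in\mathcal N_j}T_i$ be the number of rounds with $w_{i_tj}>0$. Then
$$R_T(U)\le C\sum_jW_j\kappa_j\sqrt{\tau_j}\le C\sqrt{\sum_jW_j^2\kappa_j^2}\ \sqrt{\sum_j\tau_j}. \tag{5}$$
The first inequality gives (i). The other two claims follow from the second.

For (ii), we have $W_j\le1/N_{\min}$, $\sum_j\kappa_j^2\le N\big(1+\bar\sigma^2(N_{\max}-1)\big)$ and $\sum_j\tau_j\le N_{\max}T$. The resulting bound is at most each term of the minimum, because $\bar\sigma^2\le\sigma^2_{\max}$ and $N_{\max}\le N$.

For (iii), take a dominating set $S$ of size $\gamma(G)$, and let each $i$ put weight one on a member of $S\cap\mathcal N_i$. Then $W_j\le\mathbb I\{j\in S\}$ and $\sum_j\tau_j=T$. As the mean minimizes the sum of squared distances,
$$\kappa_j^2\le1+\sum_{i\in\mathcal N_j}|U_i-U_j|^2\le1+\Delta^2(N_{\max}-1).\qquad∎$$

This completes the proof of the main result. The original tuning satisfies the same bounds up to a logarithmic factor, as we prove in Appendix A.1.

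**Theorem 3.** *Run MT-CO₂OL with Hedge-tuned MT-FTRL, and let $C=4+2\sqrt{\ln N}$. Under (A1), bounds (i) and (ii) hold. Under (A1) and (A2), all three hold. With no amendment, (i) and (ii) hold whenever $\sigma^2_{\max}\le1$.*

For Algorithm 1, inequality (4) gives more than Theorem 2 states.

**Corollary 4.** *Let $b_1,\dots,b_N\ge0$ satisfy $B_i=\sum_{j\in\mathcal N_i}b_j>0$ for all $i$, and set $w_{ij}=b_j/B_i$ for $j\in\mathcal N_i$. With Algorithm 1 as the clique learner,*
$$R_T(U)\le\sqrt{6\sum_jb_j\kappa_j^2}\ \sqrt{\sum_iT_i/B_i}.$$

The proof is in Appendix A.2. Taking $b\equiv1$ improves (ii) to $\sqrt{1+\bar\sigma^2(N_{\max}-1)}\sqrt{6NT/N_{\min}}$. Minimizing $\sum_jb_j$ subject to $B_i\ge1$ replaces $\gamma(G)$ in (iii) by the fractional domination number, with weights obtained from a linear program.

### 3.2 Stochastic Activations

Suppose now that $\mathbb P(i_t=i)=q_i>0$ in every round. Achddou et al. (2024, Section 3.2) retune their learner for this case, and add an estimation phase when $q$ is unknown. Algorithm 1 needs neither. Let $Q_i=\sum_{j\in\mathcal N_i}q_j$, and let $\alpha(G)$ be the independence number of $G$.

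**Corollary 5.** *With Algorithm 1 as the clique learner, for any weights and any fixed $U\in\mathcal U_N$,*
$$\mathbb E[R_T(U)]\le\sqrt{6T}\sum_j\kappa_j\sqrt{\sum_{i\in\mathcal N_j}q_iw_{ij}^2}.$$
*For $w_{ij}=q_j/Q_i$, $j\in\mathcal N_i$, we have $\mathbb E[R_T(U)]\le\sqrt{1+\sigma^2_{\max}(N_{\max}-1)}\sqrt{6\,\alpha(G)\,T}$.*

Knowledge of $q$ is used only to set the weights in the second claim. See Appendix A.2 for the proof.

### 3.3 Lower Bounds

We end by showing that neither amendment can be dropped from Theorem 3. The examples are given in Appendix A.3.

**Proposition 6.** *Run MT-CO₂OL with Hedge-tuned MT-FTRL in dimension $d=1$.*

1. *Without (A1), on a single edge with uniform weights, there are activations, losses and a comparator $U$ such that $R_T(U)\ge T/7$ for all $T$.*
2. *Without (A2), and with or without (A1), for every integer $L\ge2$ there is a graph on $N=L^3+L^2+1$ vertices with the following property. For arbitrarily large $T$, there are activations, losses and a comparator $U$ with $\Delta=0$ such that every choice of weights gives $R_T(U)\ge\frac{\sqrt L}{33}\sqrt{\gamma(G)\,T}$.*

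The excess factor in the second claim is of order $N^{1/6}$, so logarithmic factors in $N$ cannot absorb it.

## 4 CONCLUSION

Once the learning rate is optimized together with the prediction, the regret bounds of MT-CO₂OL follow from a single quadratic potential. We have not treated the differentially private variant of Achddou et al. (2024). It would be interesting to know whether the same potential tolerates the noise that privacy requires.

## A Technical Proofs (Results from Section 3)

This appendix proves the complementary results. None of it is needed for Theorem 2.

### A.1 Proof of Theorem 3

Like Achddou et al. (2024), we split the regret into that of Hedge and that of one expert. Both parts follow from the standard FTRL bound (Orabona, 2019, Chapter 7), which we prove for completeness.

**Lemma 7.** *Let $\psi\ge0$ be continuous and $1$-strongly convex for a norm $\|\cdot\|$ on a compact convex set $D$. Let $f_1,f_2,\dots$ be linear forms of dual norm at most $H$, and let $c>0$. If $x_t$ minimizes $E_t=\sum_{s<t}f_s+c\sqrt t\,\psi$ on $D$, then for all $u\in D$,*
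$$\sum_{t\le\tau}f_t(x_t-u)\le\big(c\,\psi(u)+H^2/c\big)\sqrt\tau .$$

*Proof.* For $x\in D$, strong convexity gives
$$E_t(x)+f_t(x)-E_t(x_t)-f_t(x_t)\ge\frac{c\sqrt t}2\|x-x_t\|^2-H\|x-x_t\|\ge-\frac{H^2}{2c\sqrt t}.$$
For $t<\tau$, take $x=x_{t+1}$ and use $E_t+f_t\le E_{t+1}$. For $t=\tau$, take $x=u$. Summing over $t$ gives the claim, since $E_1(x_1)\ge0$ and $\sum_{t\le\tau}t^{-1/2}\le2\sqrt\tau$. ∎

Consider a learner that has made $\tau$ steps with $|h_t|\le W$. Fix $X\in\mathcal U_n$ and write $\kappa=\kappa(X)$. Let $\xi$ be the least grid point with $\xi\ge\min\{\sigma^2(X),1\}$, and put $a=\sqrt{1+\xi(n-1)}$. Then $X$ is feasible for expert $\xi$, provided that (A1) holds or $\sigma^2(X)\le1$. The grid has spacing $1/n$, and $\kappa^2\le1+\sum_i|X_i|^2\le n+1$, so $|a^2-\kappa^2|\le1$. As $a,\kappa\ge1$, we get $1/\sqrt2\le a/\kappa\le\sqrt2$.

Expert $\xi$ is the algorithm of Lemma 7 with $\psi=\frac12\|\cdot\|^2$ and $c=W/a$. By (1), we may take $H=\sqrt2\,W$, and $\psi(X)\le\kappa^2/2$. Its regret against $X$ is thus at most
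$$W\Big(\frac{\kappa^2}{2a}+2a\Big)\sqrt\tau\le4W\kappa\sqrt\tau .$$

For $n\ge2$, Hedge is the algorithm of Lemma 7 on the simplex, with $c=W/\sqrt{\ln n}$, $H=W$ and $\psi(p)=\ln n+\sum_kp_k\ln p_k$. This $\psi$ takes values in $[0,\ln n]$ and is $1$-strongly convex for the $\ell_1$ norm, by Pinsker's inequality. The regret of Hedge against expert $\xi$ is thus at most $2W\sqrt{\tau\ln n}$. This also holds for $n=1$, where there is only one expert.

Adding the two bounds gives $\rho_\tau(X)\le CW\kappa\sqrt\tau$. By (3), inequality (5) holds with $\tau_j$ equal to the number of steps made by the learner at $j$. The derivations of (i) and (ii) from (5) need only $\tau_j\le\sum_{i\in\mathcal N_j}T_i$, which is always true. Under (A2), $\tau_j$ has the same meaning as in the proof of Theorem 2, so (iii) follows too. ∎

### A.2 Proofs of Corollaries 4 and 5

By the Cauchy–Schwarz inequality, the sum in (4) is at most
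$$\sqrt{\sum_jb_j\kappa_j^2}\ \sqrt{\sum_jb_j\sum_{i\in\mathcal N_j}T_i/B_i^2}.$$
Since $i\in\mathcal N_j$ exactly when $j\in\mathcal N_i$, the double sum equals $\sum_iT_i/B_i$. This proves Corollary 4.

The first claim of Corollary 5 follows from (4), Jensen's inequality and $\mathbb E[T_i]=q_iT$. For the second, apply the same steps to Corollary 4 with $b=q$. Then use the known inequality $\sum_iq_i/Q_i\le\alpha(G)$, valid for any undirected graph and any positive probability vector $q$ (Cesa-Bianchi et al., 2020, Lemma 3). ∎

### A.3 Proof of Proposition 6

*First claim.* In odd rounds, activate agent $1$ with loss $-x$. In even rounds, activate agent $2$ with loss $x$. Let $U=(1,-1)$.

In an odd round, the linear term of (2) is a multiple of $X_2-X_1$. Each expert's problem is then invariant under $(X_1,X_2)\mapsto(-X_2,-X_1)$, so its unique solution has $X_2=-X_1$. The variance constraint gives $2X_1^2\le1$, and hence $x_t\le1/\sqrt2$. Even rounds contribute nonnegative regret, so $R_T(U)\ge(1-1/\sqrt2)\,T/2\ge T/7$.

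*Second claim.* Join a hub to $L^2$ centers, and join each center to $L$ leaves of its own. This tree has $\gamma(G)=L^2$. Let $U\equiv1$, fix an integer $k\ge1$, and run three phases:

1. Activate the hub $64k^2L^2(L+2)$ times with zero loss and zero gradient.
2. Activate each leaf $128k^2$ times with zero loss and zero gradient.
3. Activate each leaf $k$ times with loss $-x$.

Consider a learner with $n$ tasks and $W>0$ at its step $t$, after it has received at most $M$ nonzero vectors. Let $X$ be the solution of any of its experts, and let $m=\max_i|X_i|$. The zero matrix is feasible and $\eta\le\sqrt{n/t}/W$, so (1) and (2) give
$$m^2/4\le\|X\|^2/2\le\eta MWm,\qquad\text{hence}\qquad m\le4M\sqrt{n/t}.$$

During the third phase, a center has $n=L+2$, $M\le kL$ and $t\ge64k^2L^2(L+2)$. A leaf has $n=2$, $M\le k$ and $t\ge128k^2$. In both cases $m\le1/2$. Whatever the weights, every prediction in this phase is therefore at most $1/2$, and $R_T(U)\ge kL^3/2$.

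Finally, $T\le257k^2L^3$ for $L\ge2$, so $\sqrt{\gamma(G)\,T}\le\sqrt{257}\,kL^{5/2}$. The claim follows from $2\sqrt{257}<33$. ∎
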